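# Reversing the Entanglement Area Law Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local neural network states, tensor network states and the outputs of shallow circuits with measurements all obey the entanglement area law. We determine how far this implication can be reversed when the cost of a state is the number of Bell pairs it needs per bond and per copy. On any graph with $N$ sites, every pure state costs at most $O(\log N)$ times its area-law coefficient. In particular, $L$ copies of any state on the $L\times L$ lattice whose Schmidt ranks obey the area law form an exact tensor network with polynomial bond dimension per copy. We then show that a factor $\Omega(\log N/\log\log N)$ is necessary in every dimension $d\ge2$. The lower bound comes from a multiscale area law, an entropy inequality that holds for any number of rounds of measurement and classical communication. As an application, we give an explicit set of images that obeys the area law. Its quantum state cannot be prepared by constant-depth adaptive circuits, and the images cannot be sampled by local generative networks with bounded communication per bond.

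## I. Introduction

The area law says that the entanglement entropy of a region is at most proportional to the size of its boundary [1]. Many classes of states obey it for one reason: they are assembled from local pieces that share a bounded amount of entanglement across each bond. Projected entangled pair states (PEPS) are of this kind [2]. So are the states prepared by constant-depth circuits assisted by local operations and classical communication (LOCC) [3]. In holography, the Ryu–Takayanagi formula [4] suggests the reverse step, from a pattern of entropies to a geometry that can carry the state.

The same reverse step arises for neural networks. Locally connected restricted Boltzmann machines obey the area law [5]. Jia, Wei, Wu, Guo and Guo [6] proved it for local quasi-product states and local deep Boltzmann machines (DBMs). They also proposed the converse, that area-law functions have economical network representations, as an explanation of why networks succeed on images.

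On a chain or a tree, the entanglement across the bonds does determine the resources needed [7, 8]. In two dimensions, Ge and Eisert [9] showed by counting that some area-law states have no polynomial-size description of any kind. Positive results ask only for local accuracy [10], or use further structure such as a gapped Hamiltonian [11]. The counting argument, however, concerns the length of a description. It leaves open whether an area-law state can need more *entanglement* on the bonds than its entropies reveal.

The standard way to isolate entanglement is to allow LOCC for free and to count Bell pairs per copy [12]. Lower bounds in this setting are difficult. Measurements create long-range entanglement in constant depth [3, 13], the number of rounds is unlimited, and network coding lets several signals share one bond [14]. Entropies across cuts do not decide exact convertibility [12], and the analogous classical cut bounds can fail by a constant factor in undirected networks [15]. To our knowledge, no unbounded gap between the area law and the many-copy LOCC cost was known.

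In this work we find the worst-case gap up to a doubly logarithmic factor. Let $\zeta(\psi)$ be the area-law coefficient of a state, and let $\mathcal E(\psi)$ be its cost in Bell pairs per bond and per copy. On the $L\times L$ lattice, with $L$ a power of two,

$$
\Omega\!\left(\frac{\log L}{\log\log L}\right)\;\le\;\sup_\psi\frac{\mathcal E(\psi)}{\zeta(\psi)}\;\le\;8\log L. \tag{1}
$$

The upper bound shows that the obstruction of Ref. [9] disappears for many copies. The lower bound exhibits a different obstruction, which survives. The area law limits the correlations at each length scale separately, and we prove that different scales must share a single budget.

Section II defines the cost and proves the upper bound. Section III proves the multiscale area law. Section IV applies it to a set of images and obtains the lower bound. Section V discusses what remains open.

## II. Bond cost of many-body states and the converse to the area law

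### A. Notion of bond cost

Consider a connected graph with $N\ge2$ sites, each carrying a finite-dimensional quantum system. We call its edges bonds. For a set $A$ of sites, $\partial A$ is the set of bonds with exactly one end in $A$. For a pure state $\psi$, let $S(A)$ be the von Neumann entropy of $A$, and let $S_0(A)$ be the logarithm of the Schmidt rank. All logarithms have base two. The *area-law coefficient* is

$$
\zeta(\psi)=\max_{A:\,\partial A\ne\emptyset}\frac{S(A)}{|\partial A|}.
$$

A *protocol of cost $c$* starts with $c$ Bell pairs on each bond and takes finitely many steps. In each step one site performs a measurement and announces the outcome. The measurement operators $M_i$ map the current space of that site to any finite-dimensional space, and $\sum_iM_i^\dagger M_i=1$. The site and the measurement may depend on all earlier outcomes.

Every finite-round LOCC procedure can be put in this form by announcing its Kraus indices, including those for discarded systems. The result is an ensemble of pure states $\psi_m$ with probabilities $p_m$, where $m$ is the full record of outcomes. Its fidelity with a target $\psi$ is $\sum_mp_m|\langle\psi|\psi_m\rangle|^2$.

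The *bond cost* $\mathcal E(\psi)$ is the infimum of the rates $r$ such that protocols of cost at most $rn$ prepare $\psi^{\otimes n}$ with fidelity tending to one. Average entanglement entropy cannot increase under LOCC. Together with the continuity of entropy, this gives the familiar direction, $\zeta(\psi)\le\mathcal E(\psi)$.

*Example 1 (PEPS and DBMs).* Each $\psi_m$ is obtained by applying one linear map per site to the Bell pairs. It is therefore a PEPS of bond dimension $2^c$. By the construction of Gao and Duan [16], it is also a DBM made of one subnetwork per site, in which adjacent subnetworks share $c$ hidden neurons. Upper bounds on the cost thus give network representations.

*Example 2 (adaptive circuits).* Consider a circuit of depth $t$ in which each layer applies at most one two-qubit gate per bond. Between layers, allow unlimited ancillas, on-site operations, measurements and global feedforward. A gate can be performed by teleporting a qubit there and back, so this is a protocol of cost $2t$.

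*Example 3 (isometric and stabilizer networks).* In an isometric tensor network [17], the bonds have an acyclic orientation and each tensor is an isometry from its incoming legs to its other legs. Applying the isometries in order and teleporting the legs prepares the state at cost $\lceil\log D\rceil$, where $D$ is the bond dimension.

The same cost suffices for a nonzero network of qubit stabilizer tensors. Prepare each tensor as a state, teleport the two legs of each bond to one site, and measure them in the Bell basis. All possible outcomes give the same stabilizer group up to signs, so a Pauli correction completes the preparation.

### B. Preparation along a tree

A *decomposition tree* is a rooted tree whose leaves are the sites. Each node $t$ is placed at a site, with each leaf placed at itself. Each non-root node is joined to its parent by a path $P_t$ in the graph. Let $A_t$ be the set of leaves below $t$. The following construction is standard; see Ref. [8].

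**Lemma 1.** *If $S_0(A_t)\le q_t$ for integers $q_t$, then $\psi$ can be prepared exactly with $\sum_{t:\,e\in P_t}q_t$ Bell pairs on each bond $e$. Moreover, $\psi^{\otimes n}$ can be prepared with fidelity tending to one with $n\sum_{t:\,e\in P_t}S(A_t)+o(n)$ Bell pairs on each bond $e$.*

*Proof.* The root prepares the whole state locally. A node holding the systems in $A_t$ treats each child $u$ as follows. It compresses the systems in $A_u$ into $q_u$ qubits, using the support of their reduced state, and teleports these qubits along $P_u$. The child decompresses them and continues.

For the second statement, use typical projectors $\Pi_t$ [18]. They have rank at most $2^{nS(A_t)+o(n)}$ and satisfy $\|(1-\Pi_t)\psi^{\otimes n}\|\to0$. Measure $\Pi_t$ before compressing $A_t$. If all these measurements succeed, the unnormalized output is an ordered product of the $\Pi_t$ applied to $\psi^{\otimes n}$. Its distance from $\psi^{\otimes n}$ is at most $\sum_t\|(1-\Pi_t)\psi^{\otimes n}\|$, which tends to zero. ∎

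### C. Many-copy converse to the area law

A single tree overloads a few bonds and leaves the others nearly idle. We therefore use different trees for different copies. For general graphs we rely on a theorem of Räcke [19]: there is a universal constant $C$ such that every connected graph has a finitely supported probability distribution on decomposition trees with

$$
\mathbb E\sum_{t:\,e\in P_t}|\partial A_t|\le C\log N\qquad\text{for every bond }e. \tag{2}
$$

Let $\Lambda=\{0,\dots,L-1\}^2$ be the square lattice with open boundaries, where $L$ is a power of two.

**Theorem 1.**

*(a) On any connected graph, every pure state satisfies $\mathcal E(\psi)\le C\,\zeta(\psi)\log N$.*

*(b) On $\Lambda$, every pure state satisfies $\mathcal E(\psi)\le8\,\zeta(\psi)\log L$.*

*(c) Suppose that $S_0(A)\le\zeta_0|\partial A|$ for all $A\subset\Lambda$, with $\zeta_0$ an integer. Then $\psi^{\otimes L}$ can be prepared exactly at cost $8\zeta_0L\log L$. In particular, it is a PEPS of bond dimension $D^L$ with $D=L^{8\zeta_0}$.*

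*Proof.* For (a), divide the copies among the trees of Eq. (2) in proportion to their probabilities. Then apply Lemma 1 with $S(A_t)\le\zeta|\partial A_t|$.

For (b) and (c), first close $\Lambda$ into a torus. For each $s\in\mathbb Z_L$, take the tree of dyadic squares shifted by $(s,s)$, and place each square at its lower left corner. Join a parent to a child by moving right and then up. A child of side $\ell$ has at most $4\ell$ boundary bonds, so give its path the weight $4\ell$.

Fix $\ell\in\{1,2,4,\dots,L/2\}$. A horizontal bond is used at this scale only if its row is congruent to $s$ modulo $2\ell$, and then by at most two paths. A vertical bond is used only if its column is congruent to $s$ modulo $\ell$, and then by at most one path. Summed over the $L$ shifts, the weight on either kind of bond is at most $4L$. Summed also over scales, it is at most $4L\log L$.

Now replace each wrap-around bond by the path through the other bonds of its row or column. This at most doubles the maximal weight. Assigning equal numbers of copies to the $L$ trees proves (b). Assigning one copy to each tree, with $q_t=4\ell\zeta_0$, proves (c). ∎

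Routing a hierarchical network along separate lattice lines was used by Barthel, Kliesch and Eisert to turn renormalization networks into PEPS [20]. Here the lines are shared out among copies, and nothing is assumed about the state beyond its entropies.

The number of copies in (c) is nearly optimal, by the counting argument of Ref. [9]. Put an arbitrary state of $L$ qubits on one row and a fixed product state elsewhere. All these states obey the area law. If $\psi^{\otimes n}$ is a PEPS of bond dimension $D^n$, then so is $\psi$, by projecting the other copies onto a basis vector. Representing the whole family requires $2L^2D^{4n}\ge2^L$. Polynomial $D$ therefore needs $n=\Omega(L/\log L)$.

Part (a) also applies when some sites are hidden, that is, carry one-dimensional systems. The area law then says that each visible region has entropy at most $\zeta$ times its minimal cut. So any geometry that gives a Ryu–Takayanagi upper bound for all regions can carry many copies of the state, with logarithmic overhead.

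## III. A multiscale area law

### A. Where entanglement is lost

Fix a protocol of cost $c$. Let $\bar S(A)=\sum_mp_mS(A)_{\psi_m}$ be the average final entropy of $A$. The entanglement lost across the boundary of $A$ is

$$
\Delta(A)=c|\partial A|-\bar S(A).
$$

The area law is the statement $\Delta\ge0$. We refine its usual proof [12] by recording which site causes each part of the loss.

**Lemma 2.** *There are numbers $J_v(W)\ge0$, defined for each site $v$ and each set $W$ not containing $v$, such that $J_v(\emptyset)=0$, $J_v(W)\le J_v(W')$ whenever $W\subset W'$, and*

$$
\Delta(A)=F(A)+G(A),\qquad F(A)=\sum_{v\in A}J_v(A^c),\qquad G(A)=\sum_{v\notin A}J_v(A). \tag{3}
$$

*Proof.* Consider a history after which site $v$ measures, with outcome probabilities $p_i$. For $v\notin W$, the reduced states before and after this step satisfy $\rho_W=\sum_ip_i\rho_W^i$. The average entropy of $W$ therefore drops by the Holevo quantity

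$$
\chi(W)=S(\rho_W)-\sum_ip_iS(\rho^i_W).
$$

This is the mutual information between the outcome and $W$. It is nonnegative, and it increases with $W$ by strong subadditivity. All the global states are pure, so the average entropy of a set $A$ containing $v$ drops by $\chi(A^c)$.

Define $J_v(W)$ as the sum of $\chi(W)$ over all histories after which $v$ measures, weighted by their probabilities. Adding the drops over all steps gives Eq. (3). ∎

### B. Entanglement at many scales

We now work on $\Lambda$. An $a\times b$ rectangle has $a$ columns and $b$ rows. For a set function $X$ with $X(\emptyset)=0$, define

$$
X(a,b)=\frac1{L^2}\sum_RX(R\cap\Lambda).
$$

The sum runs over all $a\times b$ rectangles in $\mathbb Z^2$, including those that extend beyond $\Lambda$. Set

$$
I(a,b)=2\bar S(a,b)-\bar S(2a,b).
$$

This is the mutual information between an $a\times b$ rectangle and its right-hand neighbor, averaged over records, summed over positions and divided by $L^2$. Every position contributes a nonnegative amount.

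**Theorem 2 (multiscale area law).** *Let $a_1<\dots<a_K$ be powers of two, and let $b_1\le\dots\le b_K$ be positive integers. The output of every protocol of cost $c$ on $\Lambda$ satisfies*

$$
\sum_{k=1}^K\frac{I(a_k,b_k)}{a_k}\;\le\;4c\left(1+\sum_{k=1}^K\frac{b_k}{a_k}\right). \tag{4}
$$

*Proof.* A vertical bond is cut by exactly $2a$ rectangles of shape $a\times b$, and a horizontal bond by exactly $2b$. There are $L(L-1)$ bonds of each kind. With $c'=c(L-1)/L\le c$, we get

$$
F(a,b)+G(a,b)=2c'(a+b)-\bar S(a,b). \tag{5}
$$

We follow the quantity $g(a,b)=G(a,b)/a$. Since $F$, $G$ and $\bar S$ are nonnegative,

$$
0\le g(a,b)\le2c\,(1+b/a). \tag{6}
$$

*Lengthening a rectangle.* Let $A$ and $A'$ be disjoint. For $v\in A$ we have $J_v((A\cup A')^c)\le J_v(A^c)$, and likewise for $v\in A'$. Hence $F(A\cup A')\le F(A)+F(A')$, which gives $F(2a,b)\le2F(a,b)$. By Eq. (5),

$$
G(2a,b)-2G(a,b)\ge I(a,b)-2c'b,
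$$

and so

$$
g(2a,b)-g(a,b)\ge\frac{I(a,b)}{2a}-\frac{cb}{a}. \tag{7}
$$

*Thickening a rectangle.* We claim that

$$
g(a,b)\le g(a,b')\qquad\text{for }b\le b'. \tag{8}
$$

Exchanging the order of summation gives

$$
L^2G(a,b)=\sum_{v\in\Lambda}\ \sum_{R\not\ni v}J_v(R\cap\Lambda).
$$

Fix $v$, and extend each $a\times b$ rectangle $R\not\ni v$ to an $a\times b'$ rectangle $R'$ as follows. If the bottom row of $R$ is strictly above $v$, extend upward. Otherwise extend downward.

In the first case $v\notin R'$. In the second case, either $R$ misses the column of $v$ or it lies entirely below $v$, so again $v\notin R'$. The map $R\mapsto R'$ is injective within each case. The two cases have disjoint images, because the bottom row of $R'$ is strictly above $v$ exactly in the first case. Since $J_v$ is nonnegative and increasing, Eq. (8) follows.

*Combining the scales.* Put $a_{K+1}=2a_K$. At height $b_k$, apply Eq. (7) for $a=a_k,2a_k,\dots,a_{k+1}/2$. Keep the first mutual information term and drop the others. Summing the geometric series gives

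$$
g(a_{k+1},b_k)-g(a_k,b_k)\ge\frac{I(a_k,b_k)}{2a_k}-\frac{2cb_k}{a_k}+\frac{2cb_k}{a_{k+1}}.
$$

By Eq. (8), $g(a_{k+1},b_{k+1})\ge g(a_{k+1},b_k)$, so these inequalities can be chained. Using $g(a_1,b_1)\ge0$, and keeping the last term only for $k=K$, we obtain

$$
g(a_{K+1},b_K)\ge\sum_{k=1}^K\left(\frac{I(a_k,b_k)}{2a_k}-\frac{2cb_k}{a_k}\right)+\frac{2cb_K}{a_{K+1}}.
$$

By Eq. (6), the left side is at most $2c+2cb_K/a_{K+1}$. Rearranging proves Eq. (4). ∎

The ordinary area law, together with $I(a,b)\le2\bar S(a,b)$, gives exactly the case $K=1$ of Eq. (4). Applied to $K$ scales separately, it would put $K$ in place of the $1$ on the right side. Theorem 2 says that this term is paid only once.

The picture behind the proof is as follows. Two long thin rectangles touch along only $b$ bonds, which supply mutual information $2cb$. Any excess must be produced by measurements outside them, and those measurements use up entanglement across their long sides. Thickening the rectangles cannot recover this loss. It therefore accumulates from scale to scale.

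## IV. Area-law images that are expensive to generate

Following Ref. [6], we associate with a set $\mathcal T$ of black-and-white images on $\Lambda$ the state

$$
|\Psi_{\mathcal T}\rangle=|\mathcal T|^{-1/2}\sum_{z\in\mathcal T}|z\rangle,
$$

with one qubit per pixel. We want a set whose correlations are small enough at each scale, but too large in total.

*Example 4 (nested periodic images).* Let $K\ge2$ be a power of two with $8K^K\le L$. The *level* of row $y$ is the largest $k\in\{1,\dots,K\}$ such that $K^{k-1}$ divides $y$. An image belongs to $\mathcal T$ if, for every $k$, all rows of level $k$ are identical and have period $K^k$.

Level $k$ has $K^k$ free bits, so there are at most $2K^K\le L$ free bits in all. Each pixel is a copy of one free bit. Thus $\Psi_{\mathcal T}$ is a product of GHZ states, one for each free bit.

To treat approximate preparation we need one elementary estimate. The classical fidelity of two distributions $P$ and $Q$ is $\big(\sum_x\sqrt{P(x)Q(x)}\big)^2$.

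**Lemma 3.** *Let $Q$ be the law of two equal, uniformly random $q$-bit strings. If the law $P$ of $(Y,Y')$ has classical fidelity at least $f$ with $Q$, then $I(Y:Y')\ge fq/2-4$.*

*Proof.* Let $T=\{(y,y):P_Y(y)\le2^{-q/2}\}$. Then $(P_Y\otimes P_{Y'})(T)\le2^{-q/2}$. At most $2^{q/2}$ strings have $P_Y(y)>2^{-q/2}$, so $Q(T^c)\le2^{-q/2}$.

The Cauchy–Schwarz inequality on $T$ and on $T^c$ gives $\sqrt f\le\sqrt{P(T)}+2^{-q/4}$. Hence $P(T)\ge f-2\cdot2^{-q/4}$. Monotonicity of relative entropy under the test $T$ now yields

$$
I(Y:Y')\ge\frac q2P(T)-1\ge\frac{fq}2-q\,2^{-q/4}-1\ge\frac{fq}2-4. \qquad ∎
$$

**Theorem 3.** *The state $\Psi_{\mathcal T}$ has the following properties.*

*(a) Every set $A\subset\Lambda$ satisfies $S_0(A)\le2|\partial A|$. Hence all Rényi entropies obey the area law.*

*(b) Every protocol that prepares $n$ copies with fidelity $f$ has cost*

$$
c\ge\frac{fnK-8}{48}.
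$$

*(c) One copy can be prepared exactly at cost $K$.*

*Consequently $\zeta(\Psi_{\mathcal T})\le2$, while $K/48\le\mathcal E(\Psi_{\mathcal T})\le K$.*

*Proof.* (a) The entropy $S_0(A)$ counts the free bits that occur both in $A$ and in $A^c$. If $|\partial A|\ge L$, the claim follows from the bound on the total number of free bits.

Otherwise, some row and some column contain no bond of $\partial A$. They intersect, so they lie on the same side of the cut. We may assume that both lie in $A^c$.

Let $B$ be a connected component of $A$, with a bounding box of $w$ columns and $h$ rows. Each of these columns and rows meets both $B$ and $A^c$, so $w+h\le|\partial B|$. Let $j\ge1$ be the least integer with $K^j>h$. We count the free bits that occur in the box.

- The levels below $j$ have $\sum_{k<j}K^k\le2h$ free bits altogether.
- Level $j$ contributes at most $w$, since its rows are identical.
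- A row of level above $j$ has its index divisible by $K^j>h$. At most one such row meets the box, and it contributes at most $w$.

At most $2(w+h)\le2|\partial B|$ free bits therefore occur in $B$. Summing over the components proves (a).

(b) Take $a_k=K^k$ and $b_k=2K^{k-1}$ for $k=1,\dots,K$. Then $\sum_kb_k/a_k=2$, so the right side of Eq. (4) equals $12c$.

Any $b_k$ consecutive rows contain two consecutive multiples of $K^{k-1}$, and at least one of these has level $k$. Consider two horizontally adjacent $a_k\times b_k$ rectangles inside $\Lambda$, and choose such a row. Let $Y$ and $Y'$ be the results of measuring its pixels in the two rectangles, in all $n$ copies. In the target state these are equal, uniformly random strings of $na_k$ bits.

Let $f_m$ be the fidelity of $\psi_m$ with the target. Local measurement cannot decrease fidelity or increase mutual information. By Lemma 3, the mutual information between the two rectangles in $\psi_m$ is at least $f_mna_k/2-4$. Its average over $m$ is at least $fna_k/2-4$.

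The pair fits inside $\Lambda$ in $(L-2a_k+1)(L-b_k+1)\ge L^2/2$ positions. All positions contribute nonnegatively, so

$$
I(a_k,b_k)\ge\frac{fna_k}{4}-2.
$$

Since $\sum_k1/a_k\le1$, Theorem 2 gives $fnK/4-2\le12c$. This is (b).

(c) Assign a separate row to each free bit. This row and the columns in which the bit occurs form a tree. A horizontal bond lies in at most one such tree, and a vertical bond lies in exactly $K$.

On each tree, spread a GHZ state by local controlled-NOT gates and teleportation, using one Bell pair per bond. Remove the unwanted qubits by measuring them in the $X$ basis and correcting the sign. ∎

The largest admissible $K$ is of order $\log L/\log\log L$. With Theorem 1(b), this proves Eq. (1).

The lower bound extends to every dimension $d>2$. Place one copy of $\Psi_{\mathcal T}$ on each of $L^{d-2}$ parallel planes. The area law follows by summing over the planes. Now merge all sites with the same first two coordinates. This turns a protocol in $d$ dimensions into one on $\Lambda$, with both the cost and the number of copies multiplied by $L^{d-2}$. Part (b) again gives $\mathcal E\ge K/48$.

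We finish with the consequences for circuits and networks. A *local generative network* is a finite sequence of classical steps in a fixed order. In each step, a site either draws a finite-valued random variable whose law depends on the data it holds, or sends one bit to a neighbor. Initially the sites share no data, and at the end each outputs its pixel. This includes locally connected directed, recurrent and convolutional generators of finite precision, with any depth and any activation functions.

**Corollary.** *Take the largest admissible $K$, and fix $0<f\le1$.*

*(i) The least adaptive circuit depth that prepares $\Psi_{\mathcal T}$ with fidelity $f$ is $\Theta(\log L/\log\log L)$.*

*(ii) Every isometric or stabilizer tensor network on $\Lambda$ for $\Psi_{\mathcal T}$ has bond dimension $L^{\Omega(1/\log\log L)}$.*

*(iii) A local generative network whose output has classical fidelity $f$ with the uniform distribution on $\mathcal T$ sends $\Omega(\log L/\log\log L)$ bits across some bond. This order is attained.*

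*Proof.* The lower bound in (i) follows from Theorem 3(b) and Example 2. For the upper bound, $K$ layers create the Bell pairs used in Theorem 3(c). Statement (ii) follows from Example 3 and $\mathcal E(\Psi_{\mathcal T})\ge K/48$.

For (iii), suppose that at most $c$ bits cross each bond. Replace each random draw by the isometry $|u\rangle\mapsto|u\rangle\sum_w\sqrt{p(w|u)}\,|w\rangle$. Send a bit by copying it in the computational basis and teleporting the copy.

This is a protocol of cost $c$, and its final pure state does not depend on the teleportation outcomes. Measuring the pixel registers of that state reproduces the output of the network. The proof of Theorem 3(b) used only the classical fidelity of the measured pixels, so $c\ge(fK-8)/48$. Conversely, sending each free bit along its tree samples $\mathcal T$ exactly with at most $K$ bits per bond. ∎

The set $\mathcal T$ has a short description, and membership in it can be tested in linear time. Its cost is thus unrelated to the counting obstruction of Ref. [9]. It arises because $K$ different length scales compete for the same bonds.

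## V. Conclusion and discussion

The area law determines the bond cost of every pure state up to a logarithmic factor. On a tree no factor is needed, by Lemma 1. In two or more dimensions a nearly logarithmic factor is unavoidable, already for products of GHZ states. The reason is that LOCC-assisted preparation obeys the multiscale law (4), of which the ordinary area-law bound is the one-scale case.

These results have two limitations. First, Theorem 1 bounds the entanglement between sites. It does not bound the size of the computation at a site, and Ref. [9] shows that a polynomial bound on that size is impossible in general.

Second, the lower bound does not cover arbitrary PEPS or DBMs. These correspond to a single branch of a protocol, which may have exponentially small probability, whereas Lemma 2 controls averages over branches. We do not know whether every area-law state has constant bond dimension per copy when such postselection is free.

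It also remains to close the factor $\log\log L$ in Eq. (1). Theorem 3 determines the cost of our example up to a constant, so this needs either a different state or a better general protocol.
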